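# Periodic Block Coordinate Updates Are Optimal for Strongly Convex Composite Optimization with Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for regularized regression usually sweep the coordinates cyclically, and they sweep the active coordinates more often than the rest. Worst-case theory does not show that this is the best use of partial gradients. We determine the exact leading-order complexity of block coordinate methods for linear models with a smooth convex loss and a separable, strongly convex, possibly nonsmooth regularizer. The $n\times d$ design is i.i.d. Gaussian, the labels are independent of it, and $n,d\to\infty$ proportionally before the accuracy $\epsilon$ tends to zero. Under mild regularity conditions, $(\mathcal C+o(1))\,d\log(1/\epsilon)$ column inner products are necessary and sufficient, for an explicit constant $\mathcal C$. The lower bound covers all adaptive randomized methods that use $o(d)$ block steps. It is attained by an extrapolated method that visits each coordinate periodically, with a period set by the sensitivity of that coordinate. Full-gradient methods and methods that sample coordinates independently at a fixed uniform rate are strictly slower. For elastic net regression, both bounds extend to a planted signal, and the optimal method cycles through the estimated support.

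## 1 Introduction

Block coordinate methods are standard tools for fitting regularized linear models, because each step touches only a few columns of the data. Their theory is most complete when the coordinates are sampled at random (Nesterov, 2012). Software often proceeds differently. GLMNet, for example, cycles through an active set and returns to the other coordinates only occasionally (Friedman et al., 2010).

Cyclic methods have been harder to justify. The first general rates had a polynomial dependence on the number of blocks (Beck and Tetruashvili, 2013), and plain cyclic descent does suffer such a loss in the worst case (Sun and Ye, 2021). Gradient extrapolation reduces this dependence (Song and Diakonikolas, 2023). For composite convex problems, the accelerated cyclic method A-CODER of Lin et al. (2023) matches the rate of the fast gradient method with a modified Lipschitz constant.

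Lin et al. also report that A-CODER outperforms accelerated randomized methods on regularized logistic regression. An upper bound that matches the full-gradient rate cannot establish an advantage of this kind, which requires lower bounds for the competing methods. This motivates our question: *on typical composite problems, what is the best way to spend partial gradients?* We answer it for Gaussian data.

### 1.1 Contributions

We study the problem

$$\min_{x\in\mathbb R^d}\Big\{\bar f(x)=\sum_{i=1}^n\ell\big((Ax)^{(i)};b_i\big)+\sum_{j=1}^d g\big(x^{(j)};\omega_j\big)\Big\}.\tag{P}$$

Here $A$ has i.i.d. Gaussian entries, $d/n\to\alpha\in(0,\infty)$, and the labels $b_i$ and parameters $\omega_j$ are independent of $A$. The loss is smooth and convex, and the regularizer is strongly convex. Logistic regression with an elastic net penalty is an example. Section 2 gives the precise assumptions.

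We count *reads*, meaning inner products of a column of $A$ with a vector. A partial derivative costs one read. A method proceeds in rounds and reads an adaptively chosen block of columns in each round.

**Exact complexity.** We associate with (P) a scalar random variable $W\ge0$, the limiting sensitivity of a coordinate of the solution. Its mean $\chi$ lies in $(0,1)$. Define

$$\mathcal C=\inf\Big\{\mathbb E[\nu(W)]:\ \mathbb E\big[W\varphi(\nu(W))\big]\le1\Big\},\qquad \varphi(\nu)=\nu(e^{1/\nu}-1),\tag{1}$$

where the infimum is over positive Borel functions $\nu$. As $d\to\infty$ and then $\epsilon\to0$, the optimal number of reads among methods with $o(d)$ rounds is $(\mathcal C+o(1))\,d\log(1/\epsilon)$ (Theorems 1 and 2). The optimal method visits a coordinate of sensitivity $w$ at equally spaced times, about $\nu(w)$ times for each factor $e$ of accuracy.

**The elastic net.** For this penalty and any admissible loss,

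$$\mathcal C=\frac{\zeta}{\lambda},\qquad\text{where}\quad \chi\,\frac{e^\lambda-1}{\lambda}=1\tag{2}$$

and $\zeta$ is the limiting fraction of nonzero coordinates in the solution. The method then has two periods: a short one on the estimated support and a long one elsewhere. For the squared loss, the result also holds with a planted signal (Corollary 1).

**Strict separation.** Full-gradient methods need a constant of at least $1/\log(1/\chi)$. So do methods that sample each coordinate independently with a fixed probability (Theorem 3). This is always larger than $\mathcal C$. For the elastic net, the ratio lies strictly between $1/\zeta$ and $2/\zeta$, and it approaches the upper end as $\chi\to1$.

The main ingredient is a lower bound on the cost of stale information (Lemma 6). Whatever a method has computed, its uncertainty about a coordinate of the solution is at least proportional to the dual error *at the time that column was last read*. We then sum this inequality over accuracy levels rather than over rounds. This separates the adaptive scheduling problem into one convex problem per coordinate.

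### 1.2 Further Discussion of Related Work

Cyclic updates are known to beat randomized ones on certain quadratic problems and linear systems (Gürbüzbalaban et al., 2017; Yu and Diakonikolas, 2026). Li and Sun (2026) show that random permutations match the worst-case rate of independent sampling on smooth strongly convex functions. These results compare particular algorithms.

Pedregosa and Scieur (2020) derive average-case optimal full-gradient methods for quadratics. Random matrices also give lower bounds for matrix-vector queries (Braverman et al., 2020; Dereziński et al., 2026) and for function values (Dorn et al., 2026). Celentano et al. (2020) bound the statistical estimation error of first-order methods that use full matrix products. We are not aware of an earlier exact complexity result for coordinate methods with a nonquadratic loss or a nonsmooth regularizer.

Our algorithm is a form of approximate message passing (Donoho et al., 2009; Rangan, 2011). The stationary initialization and the argument for convergence to the minimizer follow Bayati and Montanari (2012) and Donoho and Montanari (2016). Sequential variants appear in Manoel et al. (2014) and Çakmak et al. (2022). The closest algorithmic work is Rossetti et al. (2024). They derive the memory correction for partial updates and observe numerically, in a spiked matrix model, that round-robin updates outperform random and full updates.

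The lower bound uses the second-order Stein formula and derivatives of regularized estimators, as in Bellec and Zhang (2021) and Bellec and Shen (2022). It also uses the resolvent method of Silverstein and Bai (1995). The convexity argument for equally spaced visits is familiar from broadcast scheduling (Ammar and Wong, 1985).

### 1.3 Outline of the Paper

Section 2 states the assumptions and the oracle model. Section 3 presents the algorithm, Section 4 presents the lower bounds, and Section 5 discusses their scope. All proofs are in Appendices A–C.

## 2 Notation and Preliminaries

We write $[d]=\{1,\dots,d\}$, $x^{(j)}$ for a coordinate of $x$, and $A_j$ for a column of $A$. Scalar functions act on vectors entrywise, and we usually suppress $b_i$ and $\omega_j$. Primes denote right derivatives in the first argument. The symbol $o_P(1)$ denotes a term that tends to zero in probability as $d\to\infty$ with $d/n\to\alpha$. Constants $C$ do not depend on $d$ or $\epsilon$.

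**Problem definition.** We consider (P) under two assumptions.

**Assumption 1.** The variables $A_{ij}\sim N(0,1/n)$, $b_i\sim N(0,1)$ and $\omega_j\sim N(0,1)$ are independent.

**Assumption 2.** The functions $\ell$ and $g$ are nonnegative and Borel, and:

- each $\ell(\cdot;b)$ is convex with an $M$-Lipschitz derivative, and $\mathbb E[\ell'(0;b)^2]>0$;
- each $g(\cdot;\omega)$ is lower semicontinuous and $\gamma$-strongly convex with $\gamma>0$, and its domain has more than one point;
- $\ell(0;b)$ and $g(0;\omega)$ are bounded by polynomials in $b$ and $\omega$;
- for every step size, the proximal maps of $\ell(\cdot;b)$ and $g(\cdot;\omega)$ are piecewise continuously differentiable, with finitely many pieces.

The Gaussian law of $b_i$ and $\omega_j$ is only a parametrization. For instance, $\ell(u;b)=\log(1+e^{-u\,\mathrm{sgn}\,b})$ is the logistic loss with random labels. The squared and Huber losses are admissible, as are the elastic net and ridge penalties.

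Let $x^*$ be the minimizer of (P). We call $x$ an *$\epsilon$-solution* if $\bar f(x)-\bar f(x^*)\le\epsilon n$.

**Oracle model.** A *block method* knows $\ell,g,b,\omega$. It may use randomness and arbitrary Borel computations. In round $t$ it takes two steps:

1. It chooses $r_t\in\mathbb R^n$ and $S_t\subseteq[d]$, and receives $\langle A_j,r_t\rangle$ for $j\in S_t$. This costs $|S_t|$ reads.
2. It chooses $x_t\in\mathbb R^d$ and receives $Ax_t$ at no cost.

Taking $r_t=\ell'(Ax_{t-1})$ gives a block of the gradient of the smooth part at $x_{t-1}$. The model thus includes A-CODER, randomized block methods, active-set methods and primal-dual methods. Some limit on the number of rounds is necessary, since $d$ free products reveal $A$.

**Sensitivities.** For $a,\beta\ge0$, let

$$\eta(q)=\arg\min_x\Big\{g(x)+\frac a2x^2-qx\Big\},$$

and let $h(p)$ be the unique solution $r$ of $r=\ell'(p-\beta r)$. For $a,\beta>0$, these maps are $\mathrm{prox}_{g/a}(q/a)$ and $(p-\mathrm{prox}_{\beta\ell}(p))/\beta$. They satisfy

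$$0\le\eta'\le\frac1{a+\gamma},\qquad 0\le h'\le\frac{M}{1+\beta M}.\tag{3}$$

**Lemma 1.** *There exist $a,\beta,\sigma,\tau>0$ such that, for $P\sim N(0,\sigma^2)$ and $Q\sim N(0,\tau^2)$ independent of $b,\omega$,*

$$\sigma^2=\alpha\mathbb E[\eta(Q)^2],\quad \tau^2=\mathbb E[h(P)^2],\quad \beta=\alpha\mathbb E[\eta'(Q)],\quad a=\mathbb E[h'(P)].\tag{4}$$

*Define $w(q)=\alpha\,\mathbb E[h'(P)^2]\,\eta'(q)^2$ and $W=w(Q)$. Then $\chi=\mathbb E[W]\in(0,1)$.*

We fix one solution of (4). Theorems 1 and 2 imply that $\mathcal C$ does not depend on this choice.

The next lemma solves (1). Let $\psi(w)=\inf_{\nu>0}\{\nu+w\varphi(\nu)\}$.

**Lemma 2.** *For $w>0$, this infimum is attained at a unique point $\nu_*(w)$. With $\nu_*(0)=0$, the function $\nu_*$ is continuous and increasing. There is $\mu>0$ such that*

$$\mathbb E\big[W\varphi(\nu_*(\mu W));\,W>0\big]=1,\qquad \mathcal C=\mathbb E[\nu_*(\mu W)]=\mathbb E[\psi(\mu W)]-\mu .$$

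*Let $\zeta=\mathbb P(W>0)$ and define $\lambda>0$ by the second equation in (2). Then $\mathcal C\le\zeta/\lambda$, with equality if $W$ takes only one nonzero value. The ratio $\lambda/\log(1/\chi)$ lies in $(1,2)$ and tends to $2$ as $\chi\to1$.*

For the elastic net, $\eta'$ takes only the values $0$ and $1/(a+\gamma)$, which gives (2).

## 3 Periodic Coordinate Algorithm

Algorithm 1 starts with a bounded number of *full* rounds, in which $S_t=[d]$. It uses them to estimate the sensitivities and assign the periods. After that, the coordinates with period $D$ form $D$ blocks, which are swept cyclically.

> **Algorithm 1: Periodic coordinate updates with extrapolation**
>
> **Input:** $\delta_0>0$ and integers $k,m,T$, with $m\ge\sup_{q,\omega}\nu_*(\mu w(q))+\delta_0$.
>
> **Initialization:** $k_0=2k+1$, $\ x_0=0$, $\ p_0\sim N(0,\sigma^2I_n)$.
>
> **For** $t=1,\dots,T$:
>
> 1. Set $r_t=h(p_{t-1})$.
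> 2. Set $S_t=[d]$ if $t\le k_0$, and $S_t=\{j:\ t\equiv o_j \pmod{D_j}\}$ otherwise.
> 3. For $j\in S_t$, set $q_t^{(j)}=a\,x_{t-1}^{(j)}-\langle A_j,r_t\rangle$ and $x_t^{(j)}=\eta(q_t^{(j)})$. Leave the other coordinates unchanged.
> 4. Set $p_t=Ax_t+\sum_{s\le t}\beta_{t,s}\,r_s$, with $\beta_{t,s}$ from (6).
> 5. If $t=k$, then for each $j$ set $\nu_j=\nu_*(\mu w(q_k^{(j)}))+\delta_0$ and $D_j=\lfloor m/\nu_j\rfloor$, and draw $o_j$ uniformly from $\{0,\dots,D_j-1\}$.
>
> **Return** one proximal gradient step from $x_T$ with step size $1/(M(2+\sqrt\alpha)^2)$.

Since $x_t-x_{t-1}$ is supported on $S_t$, updating $Ax_t$ uses only the columns just read. The algorithm therefore does not exploit the fact that products are free.

The extrapolation weights come from a scalar model of the iteration. Let $P_0\sim N(0,\sigma^2)$ be independent of $b$. Let $(P_t)_{t\ge1}$ and $(Q_t)_{t\ge1}$ be centered Gaussian sequences, independent of $P_0$, $b$, $\omega$ and the randomness in Step 5. Their covariances are defined recursively by

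$$R_t=h(P_{t-1}),\quad X_t=\eta(Q_{\theta(t)}),\quad \mathbb E[Q_sQ_t]=\mathbb E[R_sR_t],\quad \mathbb E[P_sP_t]=\alpha\mathbb E[X_sX_t].\tag{5}$$

Here $\theta(t)$ is the last round up to $t$ in which the coordinate is updated, when its period $D$ and phase $o$ are generated from $Q_k$ as in Step 5. We set

$$\beta_{t,s}=\alpha\,\mathbb E\big[\eta'(Q_s)\,\mathbf 1\{\theta(t)=s\}\big].\tag{6}$$

In the analysis, we define $q_t=ax_{t-1}-A^\top r_t$ on all coordinates. We also allow the run to continue after round $T$ with any fixed number of full rounds.

**Lemma 3.** *For every $t$, we have $P_t\sim N(0,\sigma^2)$ and $Q_t\sim N(0,\tau^2)$. The covariance $\mathbb E[Q_kQ_t]$ is the same for all $t\ge k_0$. Averages of polynomially bounded Borel functions of the iterates, over rows or over coordinates, converge in probability to the corresponding expectations in (5).*

Define $e(t,u)=\mathbb E[(Q_t-Q_u)^2]$ and

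$$r^*=\ell'(Ax^*),\qquad q^*=ax^*-A^\top r^*,\qquad p^*=Ax^*+\beta r^* .$$

The optimality conditions for (P) say that $x^*=\eta(q^*)$ and $r^*=h(p^*)$.

**Lemma 4.** *(a) If rounds $t$ and $u$ are full, then $e(t+1,u+1)\le\chi\,e(t,u)$. If $t,u\ge k_0$ and round $u$ is full, then*

$$e(t+1,u+1)\le\mathbb E\big[w(Q_{k_0})\,e(\theta(t),u)\big].\tag{7}$$

*(b) Suppose that all rounds after some fixed round are full. Then there are constants $\iota_u\to0$ such that each of*

$$\tfrac1n\|x_u-x^*\|^2,\quad \tfrac1n\|q_u-q^*\|^2,\quad \tfrac1n\|\eta'(q_u)-\eta'(q^*)\|_1,\quad \tfrac1n\|h'(p_u)-h'(p^*)\|_1$$

*is at most $\iota_u+o_P(1)$.*

These lemmas lead to the main result of this section.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For every $\delta>0$, there are parameters $\delta_0,k,m$ and a constant $C_\delta$ with the following property. For every fixed $\epsilon\in(0,1)$, there is $T=m\log(1/\epsilon)+O_\delta(1)$ such that, with probability tending to one, Algorithm 1 returns an $\epsilon$-solution using at most*

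$$\big((\mathcal C+\delta)\log(1/\epsilon)+C_\delta\big)\,d\quad\text{reads}.$$

## 4 Lower Bounds for Block Coordinate Methods

We now show that no block method with $o(d)$ rounds improves on Theorem 1. The first step describes how the solution responds to a change in $A$. Define

$$\Lambda=\mathrm{diag}\Big(\frac{h'(p^*)}{1-\beta h'(p^*)}\Big),\qquad \Theta=\mathrm{diag}\Big(\frac{\eta'(q^*)}{1-a\eta'(q^*)}\Big),\qquad Y=\Lambda^{1/2}A\Theta^{1/2},$$

and

$$\begin{aligned}G&=\Theta^{1/2}(I+Y^\top Y)^{-1}\Theta^{1/2},\\ H&=\Lambda^{1/2}(I+YY^\top)^{-1}\Lambda^{1/2},\\ J&=\Lambda^{1/2}Y(I+Y^\top Y)^{-1}\Theta^{1/2}.\end{aligned}\tag{8}$$

By (3), $0\preceq\Lambda\preceq MI$ and $0\preceq\Theta\preceq I/\gamma$. Hence $G,H,J$ have bounded operator norms for every $A$.

**Lemma 5.** *The vectors $x^*,r^*$ are locally Lipschitz functions of $A$. For almost every $A$, their derivatives in a direction $U$ are*

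$$\partial_Ux^*=-GU^\top r^*-J^\top Ux^*,\qquad \partial_Ur^*=HUx^*-JU^\top r^*.\tag{9}$$

*Moreover,*

$$\frac1n\sum_j\big|G_{jj}-\eta'(q^{*(j)})\big|+\frac1n\sum_i\big|H_{ii}-h'(p^{*(i)})\big|=o_P(1).$$

Consider any block method with $T=o(d)$ rounds. Let $\mathcal F_t$ be generated by $b$, $\omega$, the random seed and the answers in the first $t$ rounds. Write $\mathbb E_t$ for the corresponding conditional expectation. Let $\theta_j(t)$ be the last round up to $t$ in which column $j$ was read, or $0$ if there is none. Define

$$\rho_t=\frac1n\,\mathrm{dist}\big(r^*,\mathrm{span}(r_1,\dots,r_t)\big)^2,\qquad w_{j,t}=\frac{(\mathbb E_tG_{jj})^2}{n^2}\sum_i(\mathbb E_tH_{ii})^2 .$$

The span is only a measure of progress, and places no restriction on the method.

**Lemma 6.** *Fix $K$. Let $t<T$ be a stopping time. Let $\vartheta_j\in\{\theta_j(t),\dots,t\}$, $j\in[d]$, be $\mathcal F_t$-measurable and take at most $K$ distinct values. Then*

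$$\rho_{t+1}\ge\sum_{j=1}^d w_{j,t}\,\rho_{\vartheta_j}-o_P(1).\tag{10}$$

*In addition, $\max_{s<T}|\rho_{s+1}-\mathbb E_s\rho_{s+1}|=o_P(1)$.*

Inequality (10) is a converse to (7). After a few full rounds, the weights in the two inequalities nearly agree.

**Lemma 7.** *At every stopping time $t$, we have $\sum_jw_{j,t}\ge a^2\beta^2/\alpha-o_P(1)$. If the method starts with $k$ full rounds of Algorithm 1 and $t\ge k$, then*

$$\sum_j\big|w_{j,t}-w(q_k^{(j)})/d\big|\le C\iota_k+o_P(1).$$

We can now state the matching lower bound.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. For every $\delta>0$, there is $C_\delta$ with the following property. For every fixed $\epsilon\in(0,1)$ and every block method with $o(d)$ rounds, the probability that the method returns an $\epsilon$-solution using at most*

$$\big((\mathcal C-\delta)\log(1/\epsilon)-C_\delta\big)\,d\quad\text{reads}$$

*tends to zero.*

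**Random sampling and full gradients.** Fix an integer $m\ge1$. Let $S'_1,S'_2,\dots$ be independent sets, independent of the data, each containing every coordinate independently with probability $1/m$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. For every $\delta>0$, there is $C_{\delta,m}$ with the following property. For every fixed $\epsilon\in(0,1)$, a block method with $S_t\subseteq S'_t$ and at most*

$$m\Big(\frac1{\log(1/\chi)}-\delta\Big)\log(1/\epsilon)-C_{\delta,m}\quad\text{rounds}$$

*returns an $\epsilon$-solution with probability tending to zero.*

A method that reads all of $S'_t$ pays about $d/m$ reads per round. Its constant is therefore at least $1/\log(1/\chi)$, which exceeds $\mathcal C$ by Lemma 2. The case $m=1$ covers all full-gradient methods.

**A planted signal.** For elastic net regression, the responses may depend on the design.

**Corollary 1.** *Let $A$ be as in Assumption 1 and let $y=Ax^\natural+\xi$. Suppose that $x^\natural$ has bounded i.i.d. entries, $\xi$ has i.i.d. centered Gaussian entries of positive variance, and $A,x^\natural,\xi$ are independent. Consider*

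$$\min_x\ \tfrac12\|Ax-y\|^2+\lambda_1\|x\|_1+\tfrac\gamma2\|x\|^2,\qquad \lambda_1,\gamma>0,$$

*and block methods that know $y$ and the distributions, but not $x^\natural$ or $\xi$. The bounds of Theorems 1 and 2 hold with $\mathcal C=\zeta/\lambda$, where Algorithm 1 uses a modified initialization. Here $\zeta$ is the limiting fraction of nonzero coordinates of the minimizer and $\chi=\alpha\zeta a^2/(a+\gamma)^2$. The constant $a$ is obtained from (4) in the variable $x-x^\natural$.*

## 5 Discussion

In this model, periodic visits and more frequent visits to sensitive coordinates, combined with extrapolation, are enough to reach the optimal complexity. Once the periods have been set, further adaptivity in the choice of blocks cannot improve the leading constant.

The results have several limits.

- The lower bound needs $o(d)$ rounds. It covers a bounded number of cycles over $o(d)$ blocks, but not methods that change the query point after every single coordinate.
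- The accuracy is fixed as the dimension grows, and the regularizer must be strongly convex. The pure Lasso is not covered.
- Algorithm 1 uses constants that depend on the data distribution. We make no claim about its behavior on correlated designs, and we report no experiments.
- Responses that depend on the design are treated only in Corollary 1.

## A Omitted Proofs from Section 2

**Proof of Lemma 1.** The maps $\eta$ and $h$ are continuous in $(q,a)$ and $(p,\beta)$. They satisfy $\eta(0)^2\le2g(0)/\gamma$ and $h(0)^2\le\ell'(0)^2\le2M\ell(0)$. Together with (3), this shows that the expectations below are finite and continuous in the parameters.

Fix $\bar\sigma>0$ with $\frac\gamma2\bar\sigma^2>\mathbb E\ell(0)+\alpha\mathbb Eg(0)$. For $(\sigma,\beta)\in[0,\bar\sigma]\times[0,\alpha/\gamma]$, set $\tau^2=\mathbb E[h(P)^2]$. If $\tau=0$, then $h(0)=0$, and hence $\ell'(0)=0$, almost surely. This is excluded, so $\tau$ stays in a compact subset of $(0,\infty)$.

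The range of $\eta$ contains the interior of the domain of $g$, so $\eta$ is not constant. Thus, for these $\tau$ and all $a\in[0,M]$, the number $\sigma_+=(\alpha\mathbb E[\eta(Q)^2])^{1/2}$ is at least some $\underline\sigma\in(0,\bar\sigma)$.

On $[\underline\sigma,\bar\sigma]\times[0,\alpha/\gamma]$, set

$$a=\mathbb E[h'(P)]=\frac{\mathbb E[Ph(P)]}{\sigma^2},\qquad \beta_+=\alpha\mathbb E[\eta'(Q)]=\frac{\alpha\mathbb E[Q\eta(Q)]}{\tau^2}.$$

The map $(\sigma,\beta)\mapsto(\min\{\sigma_+,\bar\sigma\},\beta_+)$ is a continuous map of this rectangle into itself. By Brouwer's theorem it has a fixed point, at which $\sigma\le\sigma_+$ and $\beta=\beta_+$.

We have $q-a\eta(q)\in\partial g(\eta(q))$ and $h(p)=\ell'(p-\beta h(p))$. Convexity and nonnegativity therefore give

$$q\,\eta(q)\ge\big(a+\tfrac\gamma2\big)\eta(q)^2-g(0),\qquad p\,h(p)\ge\beta h(p)^2-\ell(0).$$

Taking expectations at the fixed point,

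$$\beta\tau^2\ge\big(a+\tfrac\gamma2\big)\sigma_+^2-\alpha\mathbb Eg(0),\qquad a\sigma^2\ge\beta\tau^2-\mathbb E\ell(0).$$

Adding these and using $\sigma\le\sigma_+$ shows that $\sigma_+<\bar\sigma$. Hence $\sigma=\sigma_+$, and (4) holds.

Since $\eta$ is not constant, $\beta>0$. If $h(\cdot;b)$ is constant, then $\ell(\cdot;b)$ is affine and nonnegative, hence constant. This fails with positive probability, so $a>0$. Finally, (3) and (4) give

$$0<\chi\le\frac{\beta}{a+\gamma}\cdot\frac{aM}{1+\beta M}<1.\qquad\blacksquare$$

**Proof of Lemma 2.** The function $\varphi(\nu)=\int_0^1e^{v/\nu}dv$ is strictly convex and decreases from $\infty$ to $1$. With $\Delta=1/\nu$, the optimality condition for $\psi(w)$ is

$$w\big(1+(\Delta-1)e^\Delta\big)=1.$$

The factor in parentheses increases from $0$ to $\infty$ with $\Delta$. This proves the claims about $\nu_*$.

Consider $\mu\mapsto\mathbb E[W\varphi(\nu_*(\mu W));W>0]$. It is finite, because the integrand is at most $\psi(\mu W)/\mu$ and $W$ is bounded. By monotone and dominated convergence, it is continuous and decreases from $\infty$ to $\chi<1$. Choose $\mu$ where it equals $1$.

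Every feasible $\nu$ in (1) satisfies

$$\mathbb E[\nu]\ge\mathbb E[\nu+\mu W\varphi(\nu)]-\mu\ge\mathbb E[\psi(\mu W)]-\mu=\mathbb E[\nu_*(\mu W)].$$

Conversely, $\nu_*(\mu w)+\delta_0$ is strictly feasible for every $\delta_0>0$. This proves the formula for $\mathcal C$.

Taking $\nu=1/\lambda$ on $\{W>0\}$, and $\nu$ arbitrarily small elsewhere, gives $\mathcal C\le\zeta/\lambda$. If $W$ has a single nonzero value, feasibility forces $\nu\ge1/\lambda$ at that value. The last claims follow from $e^{\lambda/2}<(e^\lambda-1)/\lambda<e^\lambda$ and a Taylor expansion at $\lambda=0$. $\blacksquare$

## B Omitted Proofs for the Periodic Algorithm

We use the standard fact that $\|A\|\le2+\sqrt\alpha$ with probability tending to one. We also use state evolution (Bayati and Montanari, 2011). The following version, which allows discontinuous maps, is the NETSOR$\top$ Master Theorem of Yang (2020) for one rectangular matrix.

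**State evolution.** Attach to each row and each column a fixed number of independent Gaussian side variables, independent of $A$. For a fixed number of steps, consider

$$q_t=-A^\top r_t+\sum_{s<t}a_{t,s}x_s,\qquad p_t=Ax_t+\sum_{s\le t}\beta_{t,s}r_s .$$

Here $r_t$ is an entrywise function of $p_1,\dots,p_{t-1}$ and the row variables, and $x_t$ is an entrywise function of $q_1,\dots,q_t$ and the column variables. These functions are fixed, Borel and polynomially bounded.

Let $R_t,X_t$ be the same functions of centered Gaussian sequences $(P_t),(Q_t)$ that are independent of the side variables and have the covariances in (5). Suppose that the deterministic coefficients satisfy

$$\begin{aligned}\mathbb E[R_tP_l]&=\sum_{s<t}a_{t,s}\mathbb E[P_sP_l]&&(l<t),\\ \alpha\mathbb E[X_tQ_l]&=\sum_{s\le t}\beta_{t,s}\mathbb E[Q_sQ_l]&&(l\le t).\end{aligned}\tag{11}$$

Then the average over rows of any polynomially bounded Borel function of the $p_t$ and the row variables converges in probability to its expectation in the Gaussian model. The same holds for the $q_t$ and the column variables.

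**Proof of Lemma 3.** By (4) and (5), the variances are $\sigma^2$ and $\tau^2$ throughout the initial full rounds.

For $t>k$, let $c_t=(\mathbb E[Q_lQ_t])_{l\le k}$, and suppose that round $t$ is full. Then $\mathbb E[Q_lQ_{t+1}]=\mathbb E[R_lh(P_t)]$ is determined by the covariances $\mathbb E[P_iP_t]$ with $i<l$. Each of these equals $\alpha\mathbb E[X_i\eta(Q_t)]$, which is determined by the first $i$ entries of $c_t$. Thus $c_{t+1}=\mathcal T(c_t)$ for a fixed map $\mathcal T$ whose $l$th entry depends only on entries $1,\dots,l-1$. Such a map reaches a fixed point in $k$ steps, so $\mathcal T(c_{k_0})=c_{k_0}$.

We continue by induction on $t\ge k_0$. Suppose that $Q_s$ has variance $\tau^2$ and $c_s=c_{k_0}$ for $k_0\le s\le t$. These $Q_s$ all have the same conditional law given $Q_1,\dots,Q_k$ and the side variables. The conditioning variables determine $\theta(t)\in[k_0,t]$, so $Q_{\theta(t)}$ has that conditional law too. Hence $P_t$ has variance $\sigma^2$, $Q_{t+1}$ has variance $\tau^2$, and $c_{t+1}=\mathcal T(c_{k_0})=c_{k_0}$.

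It remains to check (11). The first identity, with $a_{t,s}=a\mathbf 1\{s=t-1\}$, is Gaussian integration by parts. So is the second identity in a full round. In any other round, we must show that

$$\alpha\mathbb E[X_tZ]=\sum_s\beta_{t,s}\mathbb E[Q_sZ]\qquad\text{for all }Z\in\mathrm{span}(Q_1,\dots,Q_t).$$

Let $\mathcal G$ be generated by $Q_k$ and the side variables. By linearity, two cases suffice.

- If $Z$ is independent of $Q_k$, condition on $\mathcal G$. This fixes $\theta(t)$, and integration by parts gives the identity.
- If $Z=Q_k$, use that $Q_{\theta(t)}$ and $Q_{k_0}$ have the same law given $\mathcal G$. Then $\sum_s\beta_{t,s}=\beta$, and both sides equal $\beta\,\mathbb E[Q_{k_0}Q_k]$. $\blacksquare$

**Proof of Lemma 4.** (a) Let $Z,Z'$ be jointly Gaussian with equal marginals, and let $\phi$ be Lipschitz. Then

$$\mathbb E[(\phi(Z)-\phi(Z'))^2]\le\mathbb E[\phi'(Z)^2]\;\mathbb E[(Z-Z')^2].\tag{12}$$

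Indeed, let $\varrho$ be the correlation and let $\phi_i$ be the normalized Hermite coefficients of $\phi$. The two sides are $2\sum_i\phi_i^2(1-\varrho^i)$ and $2(1-\varrho)\sum_ii\phi_i^2$, and $1-\varrho^i\le i(1-\varrho)$.

Applying (12) to $h$, conditionally on $b$, gives

$$e(t+1,u+1)\le\alpha\,\mathbb E[h'(P)^2]\;\mathbb E[(X_t-X_u)^2].$$

If both rounds are full, applying (12) to $\eta$ proves the first claim. For (7), condition on $\mathcal G$. By Lemma 3, for $s,u\ge k_0$, the variables $Q_s,Q_u,Q_{k_0}$ have the same conditional law, and $Q_s-Q_u$ is independent of $\mathcal G$. Apply (12) conditionally, with $s=\theta(t)$.

(b) By (a), $e(u,u+1)\to0$. By Lemma 3, the limits of $\|x_u-x_{u-1}\|^2/n$ and $\|r_{u+1}-r_u\|^2/n$ therefore tend to zero as $u\to\infty$.

In a full round, $q_u-ax_u$ is a subgradient of the regularizer at $x_u$, and $r_{u+1}=\ell'(Ax_u+\beta(r_u-r_{u+1}))$. Hence

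$$v=A^\top\big(\ell'(Ax_u)-r_u\big)+a(x_{u-1}-x_u)\in\partial\bar f(x_u),$$

where $\|\ell'(Ax_u)-r_u\|\le(1+\beta M)\|r_{u+1}-r_u\|$. Strong convexity gives $\|x_u-x^*\|\le\|v\|/\gamma$. This proves the bound for $x_u$. The analogous bounds for $r_u-r^*$, $q_u-q^*$ and $p_u-p^*$ follow from the definitions.

For the derivatives, let $\mathrm{osc}_\kappa(q)=\sup_{|q'-q|<\kappa}|\eta'(q')-\eta'(q)|$. Then

$$\frac1n\|\eta'(q_u)-\eta'(q^*)\|_1\le\frac1n\sum_j\mathrm{osc}_\kappa(q_u^{(j)})+\frac{\|q_u-q^*\|^2}{\gamma\kappa^2n}.$$

The first term converges to $\alpha\mathbb E[\mathrm{osc}_\kappa(Q)]$, which tends to zero with $\kappa$ by Assumption 2. Let $u\to\infty$ and then $\kappa\to0$. The argument for $h'$ is the same. $\blacksquare$

**Proof of Theorem 1.** Take $\delta_0=\delta/3$ and write $\nu(w)=\nu_*(\mu w)+\delta_0$. By Lemma 2, $\mathbb E[W\varphi(\nu(W))]<1$.

Lemma 4(a) gives $e(k,k_0)\le4\tau^2\chi^{k-1}$. Since $w$ is bounded and almost everywhere continuous, $\mathbb E|w(Q_k)-w(Q_{k_0})|\to0$ as $k\to\infty$. We can therefore fix $k$, and then $m$, so that

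$$e^{1/m}\,\mathbb E\big[w(Q_{k_0})\,\varphi(\nu(w(Q_k)))\big]\le1,\qquad \mathbb E[m/D]\le\mathcal C+2\delta_0.\tag{13}$$

Continue the run with full rounds after round $T$. We claim that

$$e(t,u)\le4\tau^2e^{-(t-k_0)/m}\qquad\text{for }k_0\le t\le T,\ u\ge T+t.\tag{14}$$

This holds for $t=k_0$. For the inductive step, let $i=(t-o)\bmod D$. Given $Q_k,Q_{k_0},\omega$, this variable is uniform on $\{0,\dots,D-1\}$, and $\theta(t)=\max\{k_0,t-i\}$. For $u\ge T+t$, inequality (7) and the induction hypothesis give

$$e(t+1,u+1)\le4\tau^2e^{-(t+1-k_0)/m}\;\mathbb E\Big[w(Q_{k_0})\,\frac1D\sum_{l=1}^De^{l/m}\Big].$$

The inner average is at most $e^{1/m}\varphi(m/D)$. Since $m/D\ge\nu(w(Q_k))$, the expectation is at most $1$ by (13). This proves (14).

The map $\eta$ is $1/\gamma$-Lipschitz and $T-\theta(T)\le m/\delta_0$. Conditioning on $\mathcal G$ and using (14), we obtain, for $u\ge2T$,

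$$\mathbb E[(X_T-X_u)^2]\le4\tau^2\gamma^{-2}e^{1/\delta_0}e^{-(T-k_0)/m}.$$

Apply Lemmas 3 and 4(b), and take $u$ large. This gives

$$\tfrac1n\|x_T-x^*\|^2\le C'e^{-(T-k_0)/m}+o_P(1),$$

where $C'$ does not depend on $T$.

When $\|A\|\le2+\sqrt\alpha$, the final proximal gradient step has objective gap at most $\frac12M(2+\sqrt\alpha)^2\|x_T-x^*\|^2$. So $T=m\log(1/\epsilon)+O_\delta(1)$ suffices. The number of reads divided by $d$ converges to $k_0+1+(T-k_0)\mathbb E[1/D]$, and (13) gives the stated bound. $\blacksquare$

## C Omitted Proofs for the Lower Bounds

**Proof of Lemma 5.** *Derivatives.* If $A$ is replaced by $A'$, strong convexity shows that the minimizer moves by at most

$$\gamma^{-1}\|A^\top\ell'(Ax^*)-A'^\top\ell'(A'x^*)\|.$$

Hence $x^*,r^*,q^*,p^*$ are locally Lipschitz. The chain rule applies almost everywhere to $x^*=\eta(q^*)$ and $r^*=h(p^*)$. This includes the breakpoints, because the gradient of a Lipschitz function vanishes almost everywhere on each of its level sets. Rearranging the differentiated equations gives

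$$\partial_Ux^*=-\Theta\,(A^\top\partial_Ur^*+U^\top r^*),\qquad \partial_Ur^*=\Lambda\,(A\,\partial_Ux^*+Ux^*).$$

The unique solution of this linear system is (9).

*Diagonals for deterministic weights.* First let $\Lambda\preceq MI$ and $\Theta\preceq I/\gamma$ be arbitrary deterministic nonnegative diagonal matrices, and define $G,H$ by (8). Set $\tilde a=\mathrm{tr}(H)/n$, $\tilde\beta=\mathrm{tr}(G)/n$ and

$$F=\frac1n\sum_j\Big|G_{jj}-\frac{\Theta_{jj}}{1+\tilde a\Theta_{jj}}\Big|+\frac1n\sum_i\Big|H_{ii}-\frac{\Lambda_{ii}}{1+\tilde\beta\Lambda_{ii}}\Big|.$$

Let $H^{[j]}$ be $H$ with column $j$ of $A$ removed. The Schur complement formula gives

$$G_{jj}=\frac{\Theta_{jj}}{1+\Theta_{jj}\,A_j^\top H^{[j]}A_j}.$$

Given the other columns, the quadratic form has mean $\mathrm{tr}(H^{[j]})/n$ and variance at most $2M^2/n$. Also $|\mathrm{tr}\,H^{[j]}-\mathrm{tr}\,H|\le M$. The same argument applies to the rows, so $\mathbb EF\le Cn^{-1/2}$.

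*Uniformity in the weights.* The maps $Y\mapsto(I+Y^\top Y)^{-1}$ and $Y\mapsto(I+YY^\top)^{-1}$ are $1$-Lipschitz in the Frobenius norm. Thus $F$ is $Cn^{-1/2}$-Lipschitz in $A$, and Gaussian concentration gives

$$\mathbb P(F>\mathbb EF+v)\le e^{-n^2v^2/C}.$$

The pairs $(\Lambda^{1/2},\Theta^{1/2})$ have a $1/n$-net of size $e^{O(n\log n)}$ in the operator norm. When $\|A\|\le2+\sqrt\alpha$, the function $F$ is $C$-Lipschitz in this pair. A union bound gives $\sup_{\Lambda,\Theta}F=o_P(1)$. In particular, $F=o_P(1)$ for the random matrices $\Lambda,\Theta$ of the lemma.

*Identification of the traces.* By Lemmas 3 and 4(b), the empirical laws of the diagonals of these matrices converge to the laws of

$$\Lambda_\infty=\frac{h'(P)}{1-\beta h'(P)},\qquad \Theta_\infty=\frac{\eta'(Q)}{1-a\eta'(Q)}.$$

So the bounded pair $(\tilde a,\tilde\beta)$ satisfies, up to $o_P(1)$,

$$\tilde\beta=\alpha\,\mathbb E\frac{\Theta_\infty}{1+\tilde a\Theta_\infty},\qquad \tilde a=\mathbb E\frac{\Lambda_\infty}{1+\tilde\beta\Lambda_\infty}.$$

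By (4), $(a,\beta)$ solves this system. It is the only nonnegative solution. Indeed, the first equation makes $\tilde a\tilde\beta$ a nondecreasing function of $\tilde a$. The second forces $\tilde a>0$ and reads $1=\mathbb E[\Lambda_\infty/(\tilde a+\tilde a\tilde\beta\Lambda_\infty)]$, whose right side is then strictly decreasing in $\tilde a$.

By compactness, $(\tilde a,\tilde\beta)\to(a,\beta)$ in probability. Substituting this into $F=o_P(1)$ completes the proof. $\blacksquare$

**Proof of Lemma 6.** We work on the event $\bar f(0)\le C_0n$. This event is $\mathcal F_0$-measurable, and its probability tends to one for large $C_0$. For every $A$,

$$\|x^*\|^2\le2\bar f(0)/\gamma,\qquad \|r^*\|^2\le2M\bar f(0).$$

By (9), $x^*$ and $r^*$ are therefore globally $C\sqrt n$-Lipschitz in $A$, for the Frobenius norm.

*Step 1: the conditional law.* Every answer is a linear measurement of $A$, chosen from earlier answers. By successive Gaussian conditioning, given $\mathcal F_t$, the matrix $A-\mathbb E_tA$ is isotropic Gaussian with variance $1/n$ on

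$$\mathcal N_t=\big\{U:\ Ux_s=0\text{ and }\langle U_j,r_s\rangle=0\text{ for all }s\le t,\ j\in S_s\big\}.$$

The Gaussian Poincaré inequality gives $\mathrm{Cov}_t(r^*)\preceq CI$. It also shows that, for every $\mathcal F_t$-measurable subspace $V$,

$$\mathrm{Var}_t\Big(\frac{\mathrm{dist}(r^*,V)^2}{n}\Big)\le\frac Cn,\qquad \mathbb E_t\,\mathrm{dist}(r^*,V)^2\ge\mathrm{tr}\,\mathrm{Cov}_t(r^*)-C\dim V.\tag{15}$$

The same bounds hold for $x^*$. The vector $r_{s+1}$ is $\mathcal F_s$-measurable. Chebyshev's inequality and a union bound over the $T=o(n)$ rounds thus prove the last claim of the lemma.

*Step 2: one coordinate.* Let $\Pi$ be an orthogonal projector in $\mathbb R^n$ and let $u\in\mathbb R^d$ satisfy $\|u\|\le1$. Suppose that both are $\mathcal F_t$-measurable and that $zu^\top\in\mathcal N_t$ for every $z$ in the range of $\Pi$. Set $\rho=\|\Pi r^*\|^2/n$.

Consider the Lipschitz vector field $U=\Pi r^*u^\top$, which takes values in $\mathcal N_t$, and define

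$$Z=\langle U,A-\mathbb E_tA\rangle-\tfrac1n\,\mathrm{div}\,U .$$

The divergence and the Jacobian $\nabla U$ are taken within $\mathcal N_t$. Gaussian integration by parts and the second-order Stein formula (Bellec and Zhang, 2021) give

$$\mathbb E_tZ=0,\qquad \mathbb E_t[x^{*(j)}Z]=\tfrac1n\mathbb E_t[\partial_Ux^{*(j)}],$$

$$\mathbb E_tZ^2=\tfrac1n\mathbb E_t\|U\|_F^2+\tfrac1{n^2}\mathbb E_t\,\mathrm{tr}\big((\nabla U)^2\big).$$

The range of $\nabla U$ lies in $\{zu^\top:z=\Pi z\}$, so the trace can be computed on this subspace. By (9), $\nabla U$ acts there as

$$z\mapsto\Pi\big(\langle u,x^*\rangle Hz-\langle z,r^*\rangle Ju\big).$$

This map has squared Frobenius norm at most $Cn(1+\langle u,x^*\rangle^2)$. Formula (9) also gives

$$-\tfrac1n\partial_Ux^{*(j)}=(Gu)^{(j)}\rho+\tfrac1n(J^\top\Pi r^*)^{(j)}\langle u,x^*\rangle .$$

Let $e_j$ be the $j$th basis vector, and put

$$c=\mathbb E_tG_{jj},\qquad \mathrm{err}=\|u-e_j\|+\frac{1+\mathbb E_t|x^{*(j)}|}{\sqrt n}.$$

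We have $|\langle u,x^*\rangle|\le C\sqrt n$ and $|\langle u,x^*\rangle|\le|x^{*(j)}|+C\sqrt n\,\|u-e_j\|$. By (15), $\mathbb E_t[G_{jj}\rho]=c\,\mathbb E_t\rho+O(n^{-1/2})$. Therefore

$$-\mathbb E_t[x^{*(j)}Z]\ge c\,\mathbb E_t\rho-C\,\mathrm{err},\qquad \mathbb E_tZ^2\le\mathbb E_t\rho+C\,\mathrm{err}.$$

Expanding $\mathrm{Var}_t(x^{*(j)}+cZ)\ge0$ yields

$$\mathrm{Var}_t(x^{*(j)})\ge(\mathbb E_tG_{jj})^2\,\mathbb E_t\rho-C\,\mathrm{err}.\tag{16}$$

*Step 3: stale columns.* Suppose $\vartheta_j=s$. Let $\Pi$ project onto $\mathrm{span}(r_1,\dots,r_s)^\perp$, so that $\rho=\rho_s$. Let $u_j$ be the projection of $e_j$ onto the space of vectors that are supported on $\{j':\vartheta_{j'}=s\}$ and orthogonal to $x_1,\dots,x_t$.

No column in this support was read in rounds $s+1,\dots,t$. Hence $zu_j^\top\in\mathcal N_t$ whenever $z=\Pi z$. Each of the at most $K$ spaces has codimension at most $T$ within its support, so $\sum_j\|u_j-e_j\|^2\le KT=o(n)$.

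Let $\rho'=\mathrm{dist}(x^*,\mathrm{span}(x_1,\dots,x_t))^2/n$. Sum (16) over $j$ and apply (15) to $x^*$. This gives

$$\mathbb E_t\rho'\ge\frac1n\sum_j(\mathbb E_tG_{jj})^2\,\mathbb E_t\rho_{\vartheta_j}-o(1).\tag{17}$$

*Step 4: the rows.* Up to signs, (9) is symmetric under exchanging $(x^*,G,J,U)$ with $(r^*,H,J^\top,U^\top)$. Repeat Step 2 with the field $v_i(\Pi'x^*)^\top$. Here $\Pi'$ projects onto $\mathrm{span}(x_1,\dots,x_t)^\perp$, and $v_i$ is the projection of $e_i$ onto $\mathrm{span}(r_1,\dots,r_t)^\perp$. This field takes values in $\mathcal N_t$, and $\sum_i\|v_i-e_i\|^2\le T$. We obtain

$$\mathrm{Var}_t(r^{*(i)})\ge(\mathbb E_tH_{ii})^2\,\mathbb E_t\rho'-C\Big(\|v_i-e_i\|+\frac{1+\mathbb E_t|r^{*(i)}|}{\sqrt n}\Big).$$

Sum over $i$ and use (15) with $V=\mathrm{span}(r_1,\dots,r_{t+1})$. Together with (17), this gives

$$\mathbb E_t\rho_{t+1}\ge\sum_jw_{j,t}\,\mathbb E_t\rho_{\vartheta_j}-o(1).$$

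At most $K+1$ distinct distances appear here, and $\sum_jw_{j,t}\le C$. By the variance bound in (15), removing the conditional expectations changes each side by $o_P(1)$. $\blacksquare$

**Proof of Lemma 7.** If a uniformly bounded variable is $o_P(1)$, then so is its conditional expectation. The proof of Lemma 5 shows that $\mathrm{tr}(G)/n\to\beta$ and $\mathrm{tr}(H)/n\to a$. By Cauchy–Schwarz,

$$\sum_jw_{j,t}\ge\frac{(\mathbb E_t\,\mathrm{tr}\,G)^2(\mathbb E_t\,\mathrm{tr}\,H)^2}{n^3d}=\frac{a^2\beta^2}{\alpha}+o_P(1).$$

For $t\ge k$, the vectors $q_k$ and $p_k$ are $\mathcal F_t$-measurable. Lemmas 4(b) and 5 and Jensen's inequality give

$$\frac1n\sum_j\big|\mathbb E_tG_{jj}-\eta'(q_k^{(j)})\big|+\frac1n\sum_i\big|\mathbb E_tH_{ii}-h'(p_k^{(i)})\big|\le2\iota_k+o_P(1).$$

All of these entries are bounded, and $\|h'(p_k)\|^2/n\to\mathbb E[h'(P)^2]$. The second claim follows. $\blacksquare$

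**Proof of Theorem 2.** We may assume $\delta<\mathcal C$. For $B>1$, let $\psi_B(w)=\min\{\psi(w),Bw\}$. These functions increase to $\psi$ as $B\to\infty$. By Lemma 2, we can choose $B$ large, then $\kappa>0$ small, and then $k$ large, so that

$$\mathbb E[\psi_B(\mu W)]-\mu e^\kappa(1+CB\iota_k)\ge\mathcal C-\delta,\tag{18}$$

where $C$ is the constant of Lemma 7.

*Extra rounds.* Prepend $k$ full rounds of Algorithm 1 to the method, without charge, and put $w_j=w(q_k^{(j)})$. We have $\rho_0\to\tau^2$. Lemmas 6 and 7, with $\vartheta_j=t$, show that for each fixed $t$,

$$\rho_t\ge\tau^2(a^2\beta^2/\alpha)^t-o_P(1).\tag{19}$$

Let $c_0>0$ be the constant on the right for $t=k$.

Also append two rounds without reads. The first computes $A\hat x$ for the output $\hat x$, and the second chooses $r_T=\ell'(A\hat x)$. By smoothness of $\ell$ and optimality of $x^*$,

$$\|r_T-r^*\|^2\le2M\big(\bar f(\hat x)-\bar f(x^*)\big).$$

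So $\rho_T\le2M\epsilon$ whenever $\hat x$ is an $\epsilon$-solution.

*Accuracy levels.* Let $z_i=c_0e^{-i\kappa}$, and let $I$ be the largest nonnegative integer with $z_I\ge3M\epsilon$. If there is none, the theorem is vacuous for large $C_\delta$. For $0\le i\le I$, let $t_i$ be the first $t\ge k$ with $\mathbb E_t\rho_{t+1}\le z_i$, or $T-1$ if there is none. These are nondecreasing stopping times.

We now restrict attention to the event that the method succeeds. By the last claim of Lemma 6, all these levels are reached, except with vanishing probability. That claim and (19) also give

$$\rho_{t_i+1}\le z_i+o_P(1),\qquad \rho_{t_i}\ge z_i-o_P(1).$$

Let stage $0$ consist of the rounds up to $t_0$, and let stage $i\ge1$ consist of the rounds $t_{i-1}+1,\dots,t_i$. Every column is read in stage $0$. Let $s_j(i)$ be the last stage up to $i$ in which column $j$ is read.

Apply Lemma 6 at time $t_i$ with $\vartheta_j=t_{s_j(i)}$, and divide by $z_i$:

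$$\sum_jw_{j,t_i}\,e^{\kappa(i-s_j(i))}\le1+o_P(1).$$

Capping the exponentials at $B$ and using Lemma 7 gives

$$\frac1d\sum_jw_j\min\{e^{\kappa(i-s_j(i))},B\}\le1+CB\iota_k+o_P(1)\qquad(0\le i\le I).\tag{20}$$

*Summation over the levels.* For all $w\ge0$ and $\Delta>0$,

$$1+w\int_0^\Delta\min\{e^v,B\}\,dv\ge\Delta\,\psi_B(w).\tag{21}$$

For $\Delta\le\log B$, this follows from the definition of $\psi$ with $\nu=1/\Delta$. For larger $\Delta$, the left side grows at rate $Bw\ge\psi_B(w)$.

Let $N_j$ be the number of reads of column $j$ by the original method. The stages $0,\dots,I$ split into at most $N_j+1$ runs on which $s_j$ is constant. On a run of length $l$, the quantity $i-s_j(i)$ takes the values $0,\dots,l-1$, and

$$\kappa e^\kappa\sum_{v=0}^{l-1}\min\{e^{\kappa v},B\}\ge\int_0^{\kappa l}\min\{e^v,B\}\,dv .$$

Apply (21) to each run, with $w=\mu w_j$ and $\Delta=\kappa l$. Writing $\Gamma=\kappa(I+1)$, we get

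$$N_j+1+\mu\kappa e^\kappa w_j\sum_{i=0}^I\min\{e^{\kappa(i-s_j(i))},B\}\ge\Gamma\,\psi_B(\mu w_j).$$

Average over $j$, and use (20), Lemma 3 and (18):

$$\frac1d\sum_jN_j\ge(\mathcal C-\delta)\,\Gamma-1-o_P(1).$$

Since $\Gamma\ge\log(c_0/(3M\epsilon))$ and $c_0$ does not depend on $\epsilon$, the theorem follows. $\blacksquare$

**Proof of Theorem 3.** Let $\pi_i=\frac\chi m(1-\frac1m)^i$ and $z_*=1-(1-\chi)/m$. Then $\sum_{i\ge0}\pi_iz_*^{-i-1}=1$, and Bernoulli's inequality gives $z_*^m\ge\chi$. Choose $z\in(0,z_*)$ with

$$\frac1{\log(1/z)}\ge m\Big(\frac1{\log(1/\chi)}-\delta\Big).$$

Since $z<z_*$, we can choose $K$, and then $k$, so that

$$\sum_{i<K}\pi_iz^{-i-1}-Cz^{-K}\iota_k\ge1 .$$

Add rounds to the method as in the proof of Theorem 2, and draw sets $S'_t$ for the two appended rounds as well. The total number $T$ of rounds is bounded independently of $d$.

For $t\ge k+K$, let $\vartheta_j$ be the last round up to $t$ whose sampled set contains $j$, or $k$ if there is none. Then $\vartheta_j\ge\theta_j(t)$. The weights $w_j$ are independent of the sampled sets, so the law of large numbers gives

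$$\frac1d\sum_{j:\ \vartheta_j=t-i}w_j=\pi_i+o_P(1)\qquad(i<K).$$

By Lemma 7, $\sum_jw_{j,t}\,z^{\vartheta_j}\ge z^{t+1}-o_P(1)$.

By (19), there is $c>0$ with $\rho_t\ge cz^t-o_P(1)$ for $t\le k+K$. Lemma 6 extends this bound to all $t\le T$ by induction. Success implies $\rho_T\le2M\epsilon$, which has vanishing probability if $cz^T>2M\epsilon$. This proves the theorem. $\blacksquare$

**Proof of Corollary 1.** Write the entries of $x^\natural$ and $\xi$ as functions of Gaussian variables $\omega_j$ and $b_i$. Denote the original variable by $\tilde x$ and set $x=\tilde x-x^\natural$. The problem then has the form (P), with

$$\ell(u)=\tfrac12(u-\xi)^2,\qquad g(x)=\lambda_1|x+x^\natural|+\tfrac\gamma2(x+x^\natural)^2,$$

and both assumptions hold. Here

$$h(p)=\frac{p-\xi}{1+\beta},\qquad \eta(q)=\eta_0(q+ax^\natural)-x^\natural,\qquad \eta_0(q)=\frac{\mathrm{sgn}(q)(|q|-\lambda_1)_+}{a+\gamma}.$$

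Thus $h'=a$, and $W$ takes the values $0$ and $\alpha a^2/(a+\gamma)^2$. Lemmas 2–4 give the stated constants. The lower bound follows from Theorem 2, because a method that is told $x^\natural$ and $\xi$ can compute $y$ with one free product.

For the upper bound, Steps 1–5 of Algorithm 1 can be carried out in the variables

$$\tilde x_t,\qquad q_t+ax^\natural=a\tilde x_{t-1}-A^\top r_t,\qquad p_t-\xi=A\tilde x_t-y+\sum_s\beta_{t,s}r_s .$$

None of these requires $x^\natural$ or $\xi$. Only the initialization must change.

Let $X^\natural$ be distributed as an entry of $x^\natural$, and let $\tilde Q=Q+aX^\natural$. By (4),

$$\sigma^2=\alpha\,\mathbb E[(\eta_0(\tilde Q)-X^\natural)^2].$$

The posterior mean $\mathbb E[X^\natural\mid\tilde Q]$ is bounded and $\eta_0$ is unbounded, so the two differ. Hence some Lipschitz function $\phi$ satisfies $\alpha\mathbb E[(\phi(\tilde Q)-X^\natural)^2]<\sigma^2$.

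Run a fixed number of proximal gradient steps from zero to obtain $\tilde x$, and set

$$\tilde x_0=\phi\big(a\tilde x-A^\top(A\tilde x-y)\big).$$

Proximal gradient descent converges at a rate independent of the dimension, so the argument of $\phi$ approaches $q^*+ax^\natural$. By Lemmas 3 and 4(b), a sufficiently large fixed number of steps makes the limit of $\|\tilde x_0-x^\natural\|^2/n$ smaller than $\sigma^2$.

These steps fit the state evolution of Appendix B. Coefficients solving (11) always exist, since (11) consists of normal equations, and the raw matrix products are recovered by subtracting the correction terms. Consequently, $A(\tilde x_0-x^\natural)$ plus a deterministic linear combination of the earlier residuals has a centered Gaussian limit. This limit is independent of $\xi$ and has variance below $\sigma^2$.

Add independent Gaussian noise to raise the variance to $\sigma^2$, and call the result $p_0$. The vector $p_0-\xi$ is computable from $A\tilde x_0-y$ and the residuals. With $x_0=\tilde x_0-x^\natural$, the first update $q_1=ax_0-A^\top h(p_0)$ satisfies (11).

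Finally, increase $k_0$ by the number of preliminary rounds, and include those rounds among the indices of $c_t$ in the proof of Lemma 3. The proofs of Lemmas 3 and 4 and of Theorem 1 then apply without further change. The preliminary rounds cost $O(d)$ reads, independently of $\epsilon$. $\blacksquare$
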